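# The optimal almost sure constant for Monte Carlo estimation of a minimax design with Hölder continuous risk on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We look for a design that minimizes the worst expected error of a parametric regression estimate, given $n$ simulated errors at independent, uniformly distributed pairs of design and parameter. Hertel and Kohler proved strong consistency of a kernel method for this problem. Suppose that the design set and the parameter set are convex polytopes of total dimension $d$, and that the expected error is Hölder continuous with known exponent $\beta\le 1$ and known constant. Suppose also that the errors have a known variance bound and a bounded moment of some order greater than two. We construct an estimate whose excess over the optimal value is almost surely at most $(C^*+o(1))(\log n/n)^{\beta/(2\beta+d)}$. No estimate based on these data achieves a smaller constant for all such models, even if the errors are bounded. The constant $C^*$ is given by a covering problem. The estimate remains strongly consistent on general compact sets when the expected error is continuous and the errors are uniformly integrable.

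*AMS classification:* Primary 62K05; secondary 62G08, 62G20.

*Key words and phrases:* Optimal design, Monte Carlo, nonparametric regression, exact constant, individual lower bound.

## 1 Introduction

A fatigue test can take millions of load cycles, so only a few strain amplitudes can be tried for one material. Which amplitudes are best depends on material parameters that are unknown before the test. It is therefore natural to choose the design whose expected estimation error is smallest in the worst case. This error has no closed form, but it can be simulated.

We use the framework of Hertel and Kohler (2012). Let $\mathcal Z\subset\mathbb R^a$ be a compact set of designs, for example $\mathcal Z=D^N$ when $N$ points are chosen from a set $D$. Let $\mathcal P\subset\mathbb R^b$ be a compact set of parameters. For $x=(z,p)$, one simulates a data set with design $z$ and parameter $p$, estimates the regression curve $r_p$, and records the error
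$$Y(x)=Err\big(\hat r_N(\cdot,\mathcal D_N(z;p)),r_p\big)\ge 0 .$$
The family of distributions of the $Y(x)$ will be called the *model*. Put
$$m(x)=\mathbf E Y(x),\qquad M(z)=\max_{p\in\mathcal P}m(z,p),\qquad v^*=\min_{z\in\mathcal Z}M(z),\qquad R(z)=M(z)-v^* .$$
The aim is to make the excess $R(\hat z_n)$ small using $n$ simulations at uniformly distributed points.

Hertel and Kohler replace $m$ by a kernel estimate and solve the resulting minimax problem. Their main theorem states that $R(\hat z_n)\to0$ almost surely if $m$ is continuous and the errors are bounded. It gives no rate.

We find the best almost sure rate, including its constant, under the following conditions: both sets are convex polytopes, $m$ lies in a known Hölder class of order $\beta\le1$, and the errors satisfy a known variance bound and a moment condition. The lower bound holds with probability one for a single model that does not depend on $n$.

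Our estimate has a different form from the plug-in rule. It first draws a promising neighbourhood of designs at random and lists $O(\log n)$ parameters that may be harmful there. It then uses a small reserved sample to choose a design in that neighbourhood. The main step of the proof shows that, with high probability, the short list misses no relevant harmful parameter, even though the neighbourhood was selected for looking good.

### 1.1 Discussion of related results

Choosing a design by fitting a curve to simulations goes back to Müller and Parmigiani (1995), in a Bayesian setting. For the minimax criterion, the plug-in rule based on an estimate $m_n$ satisfies $R(\hat z_n)\le2\|m_n-m\|_\infty$. Together with the supremum norm rates of Stone (1982), this gives the order $(\log n/n)^{\beta/(2\beta+d)}$, so that order is not new as an upper bound.

For minimization without an inner maximum, the same reduction appears in Wang, Balakrishnan and Singh (2019) and in Paquier, Tsybakov, Portier and Kalan (2026). These papers also give lower bounds, but they do not identify constants. Sequential versions with finitely many actions are studied by Garivier, Kaufmann and Koolen (2016) and by Wang and Scarlett (2021). Zhao (2026) obtains an exact constant for certified sequential Lipschitz optimization, in a limit where the confidence level tends to one first.

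Exact constants for supremum norm estimation are due to Korostelev (1993), Donoho (1994) and, for random design, Bertin (2004). Lepski (1993) treats estimation of the maximal value of a signal. We know of no earlier exact constant for the excess of a minimax decision.

Several of our tools are borrowed.

- Kernels shaped like least favourable perturbations come from the work on exact constants just cited and from Dümbgen and Spokoiny (2001).
- Selection with exponential weights is used, for another purpose, by McSherry and Talwar (2007).
- Refining a first estimate with a second sample is a familiar device, cf. Belitser, Ghosal and van Zanten (2012).
- Our lower bound contains a truncated second moment calculation of the kind used by Ingster (1997) and in the random energy model of Derrida (1981).
- Lower bounds for one fixed distribution are studied by Antos, Györfi and Kohler (2000).
- Our pilot estimate is a truncated nearest neighbour estimate, cf. Devroye (1978).

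### 1.2 Notation

Throughout, $a,b\ge1$, $d=a+b$ and $\mathcal X=\mathcal Z\times\mathcal P$, and $V$ is the volume of $\mathcal X$. The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ about $x$ is $S_r(x)$, and $t_+=\max\{t,0\}$. We put
$$\psi_n=(\log n/n)^{\beta/(2\beta+d)} .$$
Faces of a polytope are nonempty and include the polytope itself. For a face $F$, let $T_F$ be the cone of feasible directions at a relative interior point of $F$. Let $B_F=T_F\cap S_1(0)$, and let $\alpha_F$ be the fraction of the volume of the unit ball occupied by $B_F$. Faces of $\mathcal Z$ are called $F$ and faces of $\mathcal P$ are called $G$. The letters $c,c'$ denote positive constants that may change from line to line.

### 1.3 Outline

Section 2 constructs the estimate and Section 3 states the main result. Section 4 evaluates bounds on the constant for the geometry of a fatigue test. Section 5 contains the proofs.

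## 2 Definition of the estimate of the optimal design

Fix $\beta\in(0,1]$ and $H,\sigma>0$. The sampling scheme is always the following.

**(A1)** The pairs $(X_i,Y_i)$ are independent and identically distributed. The point $X_i=(Z_i,P_i)$ is uniform on $\mathcal X$ and has support $\mathcal X$. Given $X_i=x$, the variable $Y_i$ is distributed as $Y(x)$.

For consistency we need only

**(A2)** $m$ is continuous and the family $\{Y(x):x\in\mathcal X\}$ is uniformly integrable.

For the exact constant we assume

**(A3)** $\mathcal Z$ and $\mathcal P$ are convex polytopes with nonempty interior,

**(A4)** $|m(x)-m(x')|\le H\|x-x'\|^\beta$ for all $x,x'\in\mathcal X$,

**(A5)** $\operatorname{Var}Y(x)\le\sigma^2$ for all $x$, and $\sup_x\mathbf EY(x)^q<\infty$ for some $q>2$.

The condition $0\le Y(x)\le L$ of Hertel and Kohler implies uniform integrability, and it implies (A5) with $\sigma=L/2$.

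**The constant.** Assume (A3). For a nonempty set $A\subseteq B_F$ define
$$g_A(y,w)=\Big(1-\|y\|^\beta-\big(\operatorname{dist}(y,A)^2+\|w\|^2\big)^{\beta/2}\Big)_+,\qquad \gamma_F(A)^2=\int_{T_F}\int_{\mathbb R^b}g_A(y,w)^2\,dw\,dy .$$
Put
$$\varphi(t)=\min_G\big(\sqrt{\alpha_G}\,t-\sqrt{\dim G}\big)_+^2 .$$
Let $\lambda_F$ be the supremum of all $\lambda>0$ for which there is a finite cover $B_F=A_1\cup\dots\cup A_k$ with
$$\sum_{l=1}^k\varphi\big(\lambda\gamma_F(A_l)\big)\le\dim F. \tag{1}$$
Finally, set
$$\lambda^*=\max_{F:\,\dim F\ge1}\lambda_F,\qquad C(\lambda)=H^{\frac d{2\beta+d}}\Big(\frac{2\lambda^2\sigma^2V}{2\beta+d}\Big)^{\frac\beta{2\beta+d}},\qquad C^*=C(\lambda^*). \tag{2}$$
Remark 1 below shows that $0<\lambda^*<\infty$.

We first fix $\lambda>\lambda^*$ and $\epsilon\in(0,1)$ and construct, in four steps, an estimate $\tilde z$ from $n+\lceil\epsilon n\rceil$ observations. Write
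$$\Delta=C(\lambda)\psi_n,\qquad h=(\Delta/H)^{1/\beta},\qquad \delta=\epsilon^\beta\Delta,\qquad \ell=\frac{\log n}{2\beta+d}.$$
Then
$$n\Delta^2h^d=2\lambda^2\sigma^2V\ell. \tag{3}$$
The responses are truncated to $\bar Y_i=\min\{Y_i,1/(\Delta\log n)\}$. Ties are broken in a fixed order. If an expression below is undefined, $\tilde z$ is a fixed point of $\mathcal Z$.

**First step: offsets.** For each face $F$ of positive dimension, choose a finite $\epsilon$-net of $B_F$. For a net point $u$ and a set $A$ of net points, put $E_u=B_F\cap S_\epsilon(u)$ and $E_A=\bigcup_{u\in A}E_u$. Let $U_F$ consist of the net points with $\varphi(\lambda\gamma_F(E_u))>0$. We call these points *offsets*.

Since $\lambda>\lambda_F$, every finite cover of $B_F$ violates (1), and the sets $E_u$ with $u\notin U_F$ contribute zero to the sum. Hence $U_F\neq\emptyset$. By finiteness we can fix $\eta>0$ such that, for all $F$, all $G$ and all $u\in U_F$,
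$$\lambda\sqrt{\alpha_G}\,\gamma_F(E_u)\ge\sqrt{\dim G}+3\eta, \tag{4}$$
and such that every partition $A_1,\dots,A_k$ of $U_F$ satisfies
$$\sum_{l=1}^k\min_G\big(\lambda\sqrt{\alpha_G}\,\gamma_F(E_{A_l})-\sqrt{\dim G}-4\eta\big)_+^2\ge\dim F+\eta. \tag{5}$$

**Second step: tests.** Let $\mathcal Z_n\subset\mathcal Z$ and $\mathcal P_n\subset\mathcal P$ be maximal $\epsilon h$-separated sets. Lemma 1 below assigns to each $z\in\mathcal Z_n$ a face $F_z$ within distance $O(h)$ of $z$ such that $z+hB_{F_z}\subseteq\mathcal Z$. We call $z$ a *centre* if $\dim F_z\ge1$.

A *test* at the centre $z$ is a tuple $\tau=(z,A,(p_u)_{u\in A})$. Here $\emptyset\ne A\subseteq U_{F_z}$, and the parameters $p_u\in\mathcal P_n$ form a set of diameter at most $2|A|h$. Lemma 1 also provides a face $G_\tau$ within distance $O(h)$ of all the $p_u$ such that $p_u+hB_{G_\tau}\subseteq\mathcal P$ for all $u\in A$. Define $t_\tau=\sqrt{\dim G_\tau}$ and
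$$K_\tau(z',p)=\Delta\max_{u\in A}g_{E_u}\Big(\frac{z'-z}h,\frac{p-p_u}h\Big),\qquad \|K_\tau\|_n^2=\sum_{i=1}^nK_\tau(X_i)^2,$$
$$Q_\tau(v)=\frac{\sum_{i=1}^nK_\tau(X_i)\big(\bar Y_i-v-H\|Z_i-z\|^\beta\big)}{\sigma\sqrt{2\ell}\,\|K_\tau\|_n}.$$
Large values of $Q_\tau(v)$ are evidence against $M(z)\le v$.

**Third step: a random centre.** At a level $v\in\delta\mathbb Z$, the test $\tau$ gives an *alarm* if $Q_\tau(v)>t_\tau+\eta$, and a *veto* if $Q_\tau(v)>t_\tau+3\eta$. The weight of the centre $z$ is
$$W_z(v)=2^{-(\text{number of alarms at }z)}\cdot1_{\{\text{no veto at }z\}} .$$
It is nondecreasing in $v$. Let $\hat v$ be the smallest level with $\sum_zW_z(\hat v)\ge1$. Draw a centre $\zeta$ with probability proportional to $W_\zeta(\hat v)$.

**Fourth step: choice of the offset.** Consider the tests at $\zeta$ that give an alarm at level $\hat v$. Let $\hat{\mathcal P}$ consist of the points of $\mathcal P_n$ within distance $2h$ of a parameter of one of these tests. Let $\tilde m(x)$ be the average of the $\bar Y_i$ with $n<i\le n+\lceil\epsilon n\rceil$ and $X_i\in S_{\epsilon h}(x)$. Set
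$$\hat u=\arg\min_{u\in U_{F_\zeta}}\ \max_{p\in\hat{\mathcal P}}\tilde m(\zeta+hu,p),\qquad \tilde z=\zeta+h\hat u .$$
If $\hat{\mathcal P}$ is empty, $\hat u$ is the first offset.

**Removing the tuning constants.** For $k\ge2$, let $\tilde z_{n,k}$ be this estimate with $\lambda=\lambda^*+1/k$ and $\epsilon=1/k$, and with $\lfloor n/(1+\epsilon)\rfloor$ in place of $n$. It uses at most $n$ observations.

Let $\mathcal C_k$ be the class of models that satisfy (A4), $\operatorname{Var}Y(x)\le\sigma^2$ and $\mathbf EY(x)^{2+1/k}\le k$, and for which $M$ has a minimizer at distance at least $1/k$ from every vertex of $\mathcal Z$. Put $C_k=(1+1/k)(1+8k^{-\beta})C(\lambda^*+1/k)$. By Lemma 2 below there are integers $\nu_2<\nu_3<\cdots$ with
$$\sup_{\mathcal C_k}\mathbf P\{R(\tilde z_{n,k})>C_k\psi_n\}\le(\log n)^{-4}\qquad(n\ge\nu_k). \tag{6}$$
For $n\geq\nu_2$ let $k(n)=\max\{k:\nu_k\le n\}$. Let $\bar n$ be the largest number of the form $\lfloor e^{\sqrt j}\rfloor$, $j\in\mathbb N$, that does not exceed $n$. Put $z_n'=\tilde z_{\bar n,k(\bar n)}$, with an arbitrary value while $\bar n<\nu_2$.

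**The final estimate.** Take maximal $1/n$-separated subsets of $\mathcal Z$ and $\mathcal P$. At each point of their product, average $\min\{Y_i,n^{1/8}\}$ over the $\lceil\sqrt n\rceil$ nearest of $X_1,\dots,X_n$. Maximize over the parameter, and extend the result to $\mathcal Z$ by using the nearest grid point. Call this function $M_n$.

List the vertices of $\mathcal Z$, then $z_n'$, then a minimizer of $M_n$. If (A3) fails, list only the minimizer. The estimate $\hat z_n$ is the first entry $z$ of the list with
$$M_n(z)\le\min M_n+1/\log n. \tag{7}$$

## 3 Main result

**Theorem 1.** *Assume (A1), and let $\hat z_n$ and $C^*$ be defined as in Section 2.*

**(a)** *If (A2) holds, then $R(\hat z_n)\to0$ almost surely, whatever values of $\beta,H,\sigma$ were used.*

**(b)** *If (A3), (A4) and (A5) hold, then*
$$\limsup_{n\to\infty}\frac{R(\hat z_n)}{\psi_n}\le C^*\qquad a.s.$$

**(c)** *Assume (A3) and let $C<C^*$. Let $(\check z_n)$ be any sequence of possibly randomized estimates based on $(X_1,Y_1),\dots,(X_n,Y_n)$. Then there is a model satisfying (A4) and (A5), with $Y(x)\in\{0,2\sigma\}$, for which*
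$$\limsup_{n\to\infty}\frac{R(\check z_n)}{\psi_n}\ge C\qquad a.s.$$

In particular, under (A3) and (A4) the optimal constant for errors bounded by $L$ is $C^*$ with $\sigma=L/2$. Allowing unbounded errors as in (A5) does not increase it.

**Remark 1.** The constant has explicit bounds. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$, and put
$$\Theta=\max_{\dim F\ge1,\ G}\frac{(\sqrt{\dim F}+\sqrt{\dim G})^2}{\alpha_F\alpha_G},$$
$$I_\beta=\int_{\mathbb R^d}(1-\|y\|^\beta-\|w\|^\beta)_+^2\,dy\,dw=\frac{2\omega_a\omega_b\,\Gamma(1+a/\beta)\,\Gamma(1+b/\beta)}{\Gamma(3+d/\beta)} .$$
Then
$$\Theta/I_\beta\le(\lambda^*)^2\le2^{a/\beta}\,\Theta/I_\beta. \tag{8}$$
To see this, note that $\varphi(t)\le j$ if and only if $t\le\max_G(\sqrt j+\sqrt{\dim G})/\sqrt{\alpha_G}$. The cover by the single set $B_F$ has $\gamma_F(B_F)^2=\alpha_FI_\beta$, which gives the left inequality. Every cover contains a set $A$ with $0\in A$. For this set $g_A(y,w)\ge(1-2\|y\|^\beta-\|w\|^\beta)_+$, so $\gamma_F(A)^2\ge2^{-a/\beta}\alpha_FI_\beta$. This gives the right inequality. The resulting bounds on $C^*$ differ by the factor $2^{a/(2\beta+d)}<2$.

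**Remark 2.** Condition (1) can be read informally as follows. A good design lies in a valley of $m$ that extends over all parameters. A competing valley is useless only if every design in it fails for some parameter, and different parts $A_l$ of the valley may fail for different parameters. The chance that the failure on $A_l$ is hidden by noise is about $\exp(-\ell\varphi(\lambda\gamma_F(A_l)))$. There are about $\exp(\ell\dim F)$ competing valleys along $F$. So (1) says that some useless valley looks like the good one.

**Remark 3.** The constant is also minimax in the usual uniform sense, away from the vertices. Assume (A3). Fix $q>2$, $L_q\ge(2\sigma)^q$ and a sufficiently small $\rho>0$, and let the supremum below run over the models of Lemma 2. Lemma 2, together with Lemma 3 for $\bar m\equiv\sigma$, gives
$$\inf_{\check z_n}\sup\mathbf P\{R(\check z_n)>C\psi_n\}\to\begin{cases}0,&C>C^*,\\1,&C<C^*.\end{cases}$$
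Theorem 1 needs no condition on the vertices, because for a fixed model rule (7) eventually recognizes whether a vertex is optimal.

**Remark 4.** Part (b) requires $\beta$, $H$ and $\sigma$ to be known, and the integers $\nu_k$ are not made explicit. Part (c) concerns the sampling scheme (A1) and estimates that see only the pairs $(X_i,Y_i)$. We make no claim about other sampling schemes or about $\beta>1$.

## 4 Application to experimental fatigue tests

In the example of Hertel and Kohler, seven strain amplitudes are chosen from an interval, and four material parameters range over a cuboid. Suppose that the whole cuboid is sampled uniformly, and rescale both sets to unit cubes. Then $a=7$, $b=4$ and $V=1$.

For boxes, $\alpha_F=2^{\dim F-a}$ and $\alpha_G=2^{\dim G-b}$. For integers $i\geq1$ and $j\geq0$ we have $(\sqrt i+\sqrt j)^2\le2(i+j)\le2^{i+j}$, with equality throughout at $i=j=1$. Hence $\Theta=2^d$.

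If (A4) holds with $\beta=1$ and (A5) holds, the optimal rate is $(\log n/n)^{1/13}$. Here $I_1\approx9.058\cdot10^{-4}$, and (8) gives
$$2.66\,H^{11/13}\sigma^{2/13}\le C^*\le3.88\,H^{11/13}\sigma^{2/13}.$$
This is an asymptotic statement. It shows that a substantially faster method must use more structure than Lipschitz continuity, or a different sampling scheme.

## 5 Proofs

### 5.1 Auxiliary results

We use Bernstein's inequality in the following form. A sum of independent centred variables, each bounded in modulus by $b_0$ and with total variance at most $s^2$, exceeds $t>0$ with probability at most $\exp(-t^2/(2s^2+2b_0t/3))$.

One consequence is needed twice. Let $f:\mathcal X\to[0,1]$ satisfy $\mathbf Ef(X_1)=O(h^d)$, and let $I$ be a set of at most $n$ indices. Then
$$\Big|\sum_{i\in I}f(X_i)-|I|\,\mathbf Ef(X_1)\Big|\le(nh^d)^{2/3} \tag{9}$$
except with probability $2\exp(-c(nh^d)^{1/3})$. Since $nh^d$ grows at least like a power of $n$, (9) holds simultaneously for polynomially many pairs $(f,I)$ with probability at least $1-1/n$ when $n$ is large.

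**Lemma 1.** *Let $\mathcal K$ be a convex polytope and $r\ge0$. There are $c,h_0>0$ with the following property. For $h\le h_0$ and every nonempty $A\subseteq\mathcal K$ of diameter at most $rh$, there is a face $F$ such that $\operatorname{dist}(x,F)\le ch$ and $x+hB_F\subseteq\mathcal K$ for all $x\in A$.*

**Proof of Lemma 1.** Describe $\mathcal K$ by finitely many linear inequalities with unit normals. Let $\mathcal J$ be the set of inequalities that have slack at most $h$ at some point of $A$. These have slack at most $(r+1)h$ at every point of $A$.

Let $F$ be the set of points of $\mathcal K$ at which all inequalities in $\mathcal J$ are equalities. There are only finitely many possible sets $\mathcal J$, so compactness shows that $F$ is nonempty for small $h$. Thus $F$ is a face.

By Hoffman (1952), the distance of a point from a nonempty polyhedron is at most a constant times its largest violation of the defining constraints. This gives $\operatorname{dist}(x,F)\le ch$. Moving in a direction from $T_F$ does not decrease the slack of any inequality in $\mathcal J$, and all other inequalities have slack greater than $h$ on $A$. Hence $x+hB_F\subseteq\mathcal K$. □

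The next lemma is the upper bound for fixed tuning constants.

**Lemma 2.** *Assume (A1) and (A3). Fix $\lambda>\lambda^*$, $\epsilon\in(0,1)$, $q>2$ and $L_q,\rho>0$. Consider the models that satisfy (A4), $\operatorname{Var}Y(x)\le\sigma^2$ and $\mathbf EY(x)^q\le L_q$ for all $x$, and for which $M$ has a minimizer at distance at least $\rho$ from every vertex of $\mathcal Z$. There are $c>0$ and $n_0$ such that, for all these models and all $n\ge n_0$,*
$$\mathbf P\{R(\tilde z)>(1+8\epsilon^\beta)\Delta\}\le n^{-c}.$$

**Proof of Lemma 2.** All constants and $o(1)$ terms are uniform over models, centres, tests and levels. "With high probability" means with probability at least $1-n^{-c}$ for large $n$.

*In the first step of the proof* we collect bounds for a single test.

We have $1/h\le e^\ell$ for large $n$. So there are $O(e^{\ell\dim F})$ centres with $F_z=F$, and at most $n$ centres in total. Each centre has $O(e^{\ell\dim G})$ tests with $G_\tau=G$.

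Let $\tau=(z,A,(p_u))$ and $F=F_z$. For $y\in B_F$, choose $u\in A$ with $\operatorname{dist}(y,E_u)=\operatorname{dist}(y,E_A)$. Then $K_\tau(z+hy,p_u+hw)\ge\Delta g_{E_A}(y,w)$ for $w\in B_{G_\tau}$. The right side is radial in $w$ and vanishes for $\|w\|\ge1$. Integrating gives
$$\int_{\mathcal X}K_\tau^2\ge\Delta^2h^d\alpha_{G_\tau}\gamma_F(E_A)^2\ge c\Delta^2h^d .$$
Also $0\le K_\tau\le\Delta$, and the support of $K_\tau$ has volume $O(h^d)$.

Fix an integer $J\ge12(2\beta+d)/\eta^2$ and divide $\{1,\dots,n\}$ into $J$ blocks whose sizes differ by at most one. Apply (9) on each block to $K_\tau^2/\Delta^2$ and to the indicator of $\{K_\tau>0\}$. Apply it also, on the reserved sample, to the indicators of the balls $S_{\epsilon h}((z+hu,p))$ with $z$ a centre, $u\in U_{F_z}$ and $p\in\mathcal P_n$. By convexity these balls have probability at least $ch^d$.

From now on we condition on values of the $X_i$ for which all these inequalities hold. The responses are then independent. By (3), $\|K_\tau\|_n^2$ is of exact order $\ell$, and
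$$\mu_\tau:=\frac{\|K_\tau\|_n}{\sigma\sqrt{2\ell}}\ge\lambda\sqrt{\alpha_{G_\tau}}\,\gamma_F(E_A)-o(1). \tag{10}$$
Moreover, $\sum_{i\le n}K_\tau(X_i)=O(\ell/\Delta)$, each block contributes at most the fraction $2/J$ to $\|K_\tau\|_n^2$, and each of the balls contains at least $cnh^d$ reserved points.

Truncation does not increase variances, and
$$0\le m(X_i)-\mathbf E\bar Y_i\le L_q(\Delta\log n)^{q-1}=o(\Delta).$$
For $I\subseteq\{1,\dots,n\}$ put
$$\xi_\tau(I)=\frac{\sum_{i\in I}K_\tau(X_i)(\bar Y_i-\mathbf E\bar Y_i)}{\sigma\sqrt{2\ell}\,\|K_\tau\|_n}.$$
Write $\xi_\tau$ for the full sum, so that $Q_\tau(v)=\mathbf EQ_\tau(v)+\xi_\tau$. The summands are $O(\ell^{-2})$. If $I$ contributes at most the fraction $s$ to $\|K_\tau\|_n^2$, the variance of $\xi_\tau(I)$ is at most $s/(2\ell)$. Hence, for fixed $s,t>0$,
$$\mathbf P\{\pm\xi_\tau(I)\ge t\}\le\exp\big(-(1-o(1))\ell t^2/s\big). \tag{11}$$

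If $M(z)\le v$, then $m(X_i)\le v+H\|Z_i-z\|^\beta$ for all $i$, and therefore
$$\mathbf EQ_\tau(v)\le0. \tag{12}$$

For a centre $z$ and an offset $u\in U_{F_z}$, let $p(z,u)$ maximize $m(z+hu,\cdot)$ over $\mathcal P_n$. Then
$$m(z+hu,p(z,u))\ge M(z+hu)-\delta. \tag{13}$$
Call $u$ *blocked* at $(z,v)$ if $m(z+hu,p(z,u))\ge v+\Delta+\delta$. This is a deterministic property. If it holds, then $m\ge v+\Delta$ on $(z+hE_u)\times\{p(z,u)\}$.

Suppose that every $u\in A$ is blocked and that $p_u=p(z,u)$. By (A4),
$$m(z',p)-v-H\|z'-z\|^\beta\ge K_\tau(z',p)\qquad\text{wherever }K_\tau(z',p)>0 .$$
The truncation bias contributes only $o(1)$ to $Q_\tau$, so
$$\mathbf EQ_\tau(v)\ge\mu_\tau-o(1). \tag{14}$$

*In the second step of the proof* we show, for a fixed level $v$, that with high probability every centre whose offsets are all blocked has weight zero.

Let $z$ be such a centre and $F=F_z$. Join $u,u'\in U_F$ if $\|p(z,u)-p(z,u')\|\le2h$. The connected components $A_1,\dots,A_k$, with the parameters $p(z,u)$, define tests $\tau_1,\dots,\tau_k$. Their kernels are positive on disjoint sets, so their statistics are independent.

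If $W_z(v)>0$, none of these tests gives a veto. By (10) and (14), for large $n$ and every $l$,
$$-\xi_{\tau_l}\ge\lambda\sqrt{\alpha_{G_{\tau_l}}}\,\gamma_F(E_{A_l})-\sqrt{\dim G_{\tau_l}}-4\eta .$$
Independence, (11) and (5) now give
$$\mathbf P\{W_z(v)>0\}\le\exp\big(-(1-o(1))\ell(\dim F+\eta)\big).$$
A union bound over the $O(e^{\ell\dim F})$ centres of each face proves the claim.

*In the third step of the proof* we locate $\hat v$.

Let $v_-$ be the largest level not exceeding $v^*-3\Delta$. By (13), all offsets of all centres are blocked at $v_-$. So $\hat v>v_-$ with high probability.

Choose $z^\circ\in\mathcal Z_n$ within distance $\epsilon h$ of a minimizer that is at distance at least $\rho$ from the vertices. For large $n$, $z^\circ$ is a centre, and $M(z^\circ)\le v^*+\delta$. Let $v_+$ be the smallest level not less than $v^*+\delta$. By (11) and (12), the probability of an alarm at $z^\circ$ at level $v_+$ is at most
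$$\sum_GO(e^{\ell\dim G})\exp\big(-(1-o(1))\ell(\sqrt{\dim G}+\eta)^2\big)\le n^{-c}.$$
If there is no alarm, then $W_{z^\circ}(v_+)=1$. Thus, with high probability,
$$v_-<\hat v\le v_+\le v^*+2\delta. \tag{15}$$
The number of levels in this range is bounded. By the second step, $\zeta$ therefore has an unblocked offset at level $\hat v$ with high probability.

*In the fourth step of the proof* we show that little weight is carried by centres with an unnoticed blocked offset.

Fix $v$, $z$ and a blocked offset $u$, and write $W_z=W_z(v)$. Let $\mathcal N$ be the set of tests at $z$ that have a parameter within distance $2h$ of $p(z,u)$. The size of $\mathcal N$ is bounded. Let $\mathcal S$ be the event that no test in $\mathcal N$ gives an alarm. We claim that
$$\mathbf E\{W_z1_{\mathcal S}\}\le n^{-c}\,\mathbf EW_z+n^{-3}. \tag{16}$$

Let $\tau_0=(z,\{u\},p(z,u))$, which belongs to $\mathcal N$. For $r=1,\dots,J$, let $I_r$ consist of the indices in the $r$-th block with $K_{\tau_0}(X_i)>0$. By (4), (10) and (14), the event $\mathcal S$ implies $\xi_{\tau_0}\le-\eta$ for large $n$. So it implies one of the events
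$$\mathcal L_r=\{\xi_{\tau_0}(I_r)\le-\eta/J\}.$$
Put also
$$\Omega_r=\{|\xi_\tau(I_r)|\le\eta\text{ for all }\tau\in\mathcal N\}.$$
By (11) and the choice of $J$, we have $\mathbf P(\mathcal L_r)\le n^{-c}$ and $\mathbf P(\Omega_r^c)=O(n^{-4})$.

Let $W^\circ$ be the weight of $z$ computed from the tests outside $\mathcal N$ only, and define
$$W^{(r)}=W^\circ\cdot1_{\{Q_\tau(v)-\xi_\tau(I_r)\le t_\tau+2\eta\ \text{for all }\tau\in\mathcal N\}} .$$
The kernels of the tests at $z$ outside $\mathcal N$ vanish wherever $K_{\tau_0}>0$. Hence $W^{(r)}$ does not depend on the responses with indices in $I_r$, and it is independent of $\mathcal L_r$.

The gap between the alarm threshold and the veto threshold gives, on $\Omega_r$,
$$W_z1_{\mathcal S}\le W^{(r)}\le2^{|\mathcal N|}W_z .$$
Therefore
$$\mathbf E\{W_z1_{\mathcal S}\}\le\sum_{r=1}^J\Big(\mathbf P(\Omega_r^c)+\mathbf P(\mathcal L_r)\,\mathbf EW^{(r)}\Big),\qquad \mathbf EW^{(r)}\le2^{|\mathcal N|}\mathbf EW_z+\mathbf P(\Omega_r^c).$$
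This proves (16).

*In the fifth step of the proof* we pass to the selected centre.

For a fixed level $v$ let $W=\sum_zW_z(v)$. Let $W'$ be the same sum restricted to the centres at which $\mathcal S$ occurs for some blocked offset. By (16), there is $c_0>0$ with
$$\mathbf EW'\le n^{-c_0}\mathbf EW+n^{-1}.$$
The probability that $\hat v=v$ and that one of these centres is selected is at most $\mathbf E\{W'/\max(W,1)\}$.

If $\mathbf EW\le n^{c_0/2}$, this is at most $n^{-c_0/2}+n^{-1}$. Suppose instead that $\mathbf EW>n^{c_0/2}$. The weights lie in $[0,1]$, and weights of centres more than $2h$ apart are independent. Hence $\operatorname{Var}W\le c'\mathbf EW$, and Chebyshev's inequality gives
$$\mathbf E\frac{W'}{\max(W,1)}\le\mathbf P\{W<\mathbf EW/2\}+\frac{2\mathbf EW'}{\mathbf EW}\le4c'n^{-c_0/2}+2n^{-c_0}+2n^{-1}.$$
Summing over the levels in (15), we conclude that with high probability
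$$p(\zeta,u)\in\hat{\mathcal P}\quad\text{for every offset $u$ blocked at }(\zeta,\hat v). \tag{17}$$

The total weight at level $\hat v$ is at least one, and there are at most $n$ centres. So $\zeta$ has more than $2\log_2n$ alarms with probability at most $1/n$. Hence $|\hat{\mathcal P}|=O(\log n)$ with high probability.

*In the last step of the proof* we use the reserved sample, which is independent of $\zeta$ and $\hat{\mathcal P}$.

At each point $(\zeta+hu,p)$ with $p\in\hat{\mathcal P}$, the estimate $\tilde m$ has bias at most $\delta+o(\Delta)$. By Bernstein's inequality and (3), it deviates from its mean by more than $\delta/2$ with probability at most $2\exp(-cnh^d\Delta^2)\le n^{-c'}$. There are only $O(\log n)$ such points. Thus $|\tilde m-m|\le2\delta$ at all of them with high probability.

If $\hat u$ is unblocked, (13) gives $M(\tilde z)\le\hat v+\Delta+2\delta$. If $\hat u$ is blocked, let $u_0$ be an unblocked offset. By (13), (17) and the definition of $\hat u$,
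$$M(\tilde z)\le\max_{p\in\hat{\mathcal P}}\tilde m(\zeta+h\hat u,p)+3\delta\le\max_{p\in\hat{\mathcal P}}m(\zeta+hu_0,p)+5\delta\le\hat v+\Delta+6\delta .$$
In both cases (15) yields $R(\tilde z)\le\Delta+8\delta$. □

For the lower bound, let $\mathbf P_m$ denote the model in which $Y(x)\in\{0,2\sigma\}$ has mean $m(x)\in[0,2\sigma]$, and let $R_m$ be its excess. Every such model satisfies (A5). We state the bound locally, so that it can be iterated.

**Lemma 3.** *Assume (A1) and (A3). Let $F$ be a face of positive dimension and $\bar z$ a relative interior point of $F$. Let $\bar m:\mathcal X\to[0,2\sigma]$ satisfy (A4). Suppose that, for some $\rho>0$, $\bar m$ equals its minimum $\bar v\in(0,2\sigma)$ throughout $(\mathcal Z\cap S_\rho(\bar z))\times\mathcal P$. Put $\bar\sigma^2=\bar v(2\sigma-\bar v)$, let $\lambda>0$ satisfy $\bar\lambda:=\lambda\sigma/\bar\sigma<\lambda_F$, and put $\Delta=C(\lambda)\psi_n$.*

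*Then for every sequence of estimates $\check z_n$ there are, for large $n$, functions $m^{(n)}:\mathcal X\to[0,2\sigma]$ satisfying (A4) such that:*

1. *$\bar m-\Delta\le m^{(n)}\le\bar m$;*
2. *$m^{(n)}=\bar v-\Delta$ on $\{z\}\times\mathcal P$ for some relative interior point $z$ of $F$ in $S_\rho(\bar z)$;*
3. *$\mathbf P_{m^{(n)}}\{R_{m^{(n)}}(\check z_n)\ge\Delta\}\to1$.*

**Proof of Lemma 3.** Define $h$ and $\ell$ as in Section 2, so that (3) holds and $\log(1/h)=(1+o(1))\ell$.

*In the first step of the proof* we construct a family of models.

Choose $\lambda'>\bar\lambda$ and a cover satisfying (1) at $\lambda'$. For each $A_l$, choose a face $G_l$ attaining the minimum in $\varphi(\lambda'\gamma_F(A_l))$. Merge sets whose faces are the same vertex. This does not increase the sum, because $g_{A\cup A'}=\max\{g_A,g_{A'}\}$ makes $\gamma_F^2$ subadditive. Delete the sets with $\gamma_F(A_l)=0$. The remaining sets still cover $\{y\in B_F:\|y\|<1\}$. With
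$$j_l=\dim G_l,\qquad \mu_l=\bar\lambda\sqrt{\alpha_{G_l}}\,\gamma_F(A_l),\qquad \mu_l'=\mu_l\lambda'/\bar\lambda,$$
we have
$$\sum_l(\mu_l'-\sqrt{j_l})_+^2\le\dim F. \tag{18}$$

Choose $3h$-separated points $z_1,\dots,z_{k_n}$ in the relative interior of $F$ and in $S_{\rho/4}(\bar z)$, with $k_n$ of order $h^{-\dim F}$ and $\mathcal Z\cap S_h(z_\kappa)=z_\kappa+hB_F$. We call $\{z\in\mathcal Z:\|z-z_\kappa\|<h\}$ the $\kappa$-th *valley*.

Similarly, choose disjoint sets $\Pi_l\subseteq G_l$ with $|\Pi_l|$ of order $h^{-j_l}$, such that their union is $3h$-separated and $\mathcal P\cap S_h(p)=p+hB_{G_l}$ for $p\in\Pi_l$. This is possible because no vertex is used twice, and a face of positive dimension contains any number of disjoint pieces of its relative interior.

For $p\in\Pi_l$ define
$$f_0(z,p')=\bar v-\Delta+\min\{\Delta,H\min_\kappa\|z-z_\kappa\|^\beta\},$$
$$f_{\kappa,l,p}(x)=\bar v-H\operatorname{dist}\big(x,(z_\kappa+hA_l)\times\{p\}\big)^\beta .$$
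These functions satisfy (A4). The functions $K_{\kappa,l,p}=(f_{\kappa,l,p}-f_0)_+$ have disjoint supports, and
$$K_{\kappa,l,p}(z_\kappa+hy,p+hw)=\Delta g_{A_l}(y,w).$$

Draw $\kappa_0$ uniformly from $\{1,\dots,k_n\}$. Independently, for each $\kappa$ and $l$, draw $p_{\kappa,l}$ uniformly from $\Pi_l$. Put
$$f=\max\Big\{f_0,\ \max_{\kappa\ne\kappa_0,\,l}f_{\kappa,l,p_{\kappa,l}}\Big\},\qquad m=\bar m+f-\bar v .$$
Then $\bar v-\Delta\le f\le\bar v$, and $f=\bar v$ outside the valleys. So properties 1 and 2 hold, the latter with $z=z_{\kappa_0}$.

To check (A4), note that $m=f$ on $(\mathcal Z\cap S_\rho(\bar z))\times\mathcal P$ and $m=\bar m$ outside the valleys. It remains to compare a point $x'$ whose design lies in a valley with a point $x$ whose design lies outside $S_\rho(\bar z)$. Let $t=\|x-x'\|$. For large $n$ we have $t\ge\rho/2$, and $\bar m=\bar v$ at the point of the segment from $x'$ to $x$ at distance $\rho/2$ from $x'$. Since $t$ is bounded and $\Delta\to0$,
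$$0\le m(x)-m(x')\le H(t-\rho/2)^\beta+\Delta\le Ht^\beta$$
for large $n$.

By the covering property, $M\ge\bar v$ in every valley other than the $\kappa_0$-th. The same holds outside the valleys. Since $v^*=\bar v-\Delta$, it suffices to show that the average probability of $\check z_n$ lying in valley $\kappa_0$ tends to zero.

*In the second step of the proof* we bound likelihood ratios from below.

Condition on values of the $X_i$ for which (9) holds for all the functions $K_{\kappa,l,p}^2/\Delta^2$. By (3), uniformly,
$$\bar\sigma^{-2}\sum_{i=1}^nK_{\kappa,l,p}(X_i)^2=(2+o(1))\ell\mu_l^2 .$$
Let $\mathbf P_0$ be the distribution of the responses under the mean function $\bar m+f_0-\bar v$. Let $\Lambda_{\kappa,l,p}$ be the likelihood ratio obtained by adding $K_{\kappa,l,p}$ to this mean. These ratios are independent under $\mathbf P_0$.

For Bernoulli parameters $\pi,\pi'$ bounded away from $0$ and $1$, and for fixed real $\theta$, Taylor's formula gives
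$$\log\big(\pi'^\theta\pi^{1-\theta}+(1-\pi')^\theta(1-\pi)^{1-\theta}\big)=\frac{\theta(\theta-1)(\pi'-\pi)^2}{2\pi(1-\pi)}+O(|\pi'-\pi|^3).$$
Here $\pi=\bar v/(2\sigma)+O(\Delta)$ and $\pi'-\pi=K_{\kappa,l,p}(X_i)/(2\sigma)$. Summing over $i$, we obtain
$$\log\mathbf E_0\Lambda_{\kappa,l,p}^\theta=\theta(\theta-1)\ell\mu_l^2+o(\ell). \tag{19}$$

Fix $\kappa$ and $l$ and omit them from the notation. Take $\theta=\min\{1,\sqrt j/\mu'\}$ and a small $\varepsilon>0$, and put
$$\Psi_p=\frac{\Lambda_p^\theta}{\mathbf E_0\Lambda_p^\theta}\,1_{\{|\log\Lambda_p-(2\theta-1)\ell\mu^2|\le\varepsilon\ell\}} .$$
Under the measure with density $\Lambda_p^\theta/\mathbf E_0\Lambda_p^\theta$, (19) shows that the logarithm of the mean of $\Lambda_p^s$ is $\ell\mu^2(s(2\theta-1)+s^2)+o(\ell)$. Markov's inequality, applied with a small positive and a small negative $s$, gives $\mathbf E_0\Psi_p\to1$ uniformly. From (19) we also get, for large $n$,
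$$\Psi_p\le e^{\ell(\theta^2\mu^2+2\varepsilon)},\qquad \Lambda_p\ge\Psi_p\,e^{-\ell((1-\theta)^2\mu^2+2\varepsilon)}. \tag{20}$$

If $j\ge1$, then $\theta^2\mu^2<j$. For small $\varepsilon$, the first bound in (20) is therefore $o(|\Pi|)$, and Chebyshev's inequality shows that $|\Pi|^{-1}\sum_p\Psi_p\to1$ in probability. If $j=0$, the same conclusion holds, because $\theta=0$ and the single variable $\Psi_p$ is an indicator with mean tending to one.

By (18),
$$\sum_l(1-\theta_l)^2\mu_l^2\le(\bar\lambda/\lambda')^2\dim F<\dim F .$$
Put $\Lambda_\kappa=\prod_l\big(|\Pi_l|^{-1}\sum_{p\in\Pi_l}\Lambda_{\kappa,l,p}\big)$. For sufficiently small $\varepsilon$, the second bound in (20) yields a number $s_0<\dim F$ with
$$\max_\kappa\mathbf P_0\{\Lambda_\kappa<e^{-s_0\ell}\}\to0. \tag{21}$$

*In the third step of the proof* we bound the probability of finding the right valley.

The $\Lambda_\kappa$ are independent with mean one, and the valleys are disjoint. Splitting the $\kappa$-th term according to the event in (21), we find that this probability is
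$$\frac1{k_n}\sum_\kappa\mathbf E_0\Big\{1_{\{\check z_n\in\text{ valley }\kappa\}}\prod_{\kappa'\ne\kappa}\Lambda_{\kappa'}\Big\}\le\max_\kappa\mathbf P_0\{\Lambda_\kappa<e^{-s_0\ell}\}+\frac{e^{s_0\ell}}{k_n}\to0 .$$
The bound is uniform over the values of the $X_i$ on which we conditioned, and these have probability tending to one. Some member $m^{(n)}$ of the family has a success probability no larger than the average. This gives property 3. □

### 5.2 Proof of Theorem 1

**Part (a).** Let $e_n=\sup_z|M_n(z)-M(z)|$. The pilot estimate uses $O(n^d)$ grid points. Conditionally on the $X_i$, Hoeffding's inequality shows that each of its averages deviates from its mean by more than $n^{-1/16}$ with probability at most $2\exp(-2n^{1/8})$. By the Borel–Cantelli lemma, almost surely none of these deviations occurs for large $n$.

The truncation bias tends to zero uniformly, by uniform integrability. For any $r>0$, the set $\mathcal X$ is covered by finitely many balls of radius $r$ with positive probability. Almost surely, each of them eventually contains more than $\lceil\sqrt n\rceil$ sample points. So the nearest neighbour radii tend to zero uniformly. Uniform continuity of $m$ now gives $e_n\to0$ almost surely. By (7),
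$$R(\hat z_n)\le2e_n+1/\log n\to0\qquad a.s.$$

**Part (b).** Under (A3), a ball of radius $n^{-1/(4d)}$ about a point of $\mathcal X$ has probability at least $cn^{-1/4}$. By Bernstein's inequality and the Borel–Cantelli lemma, the nearest neighbour radii at the grid points are eventually at most $n^{-1/(4d)}$, almost surely. Under (A5) the truncation bias is $O(n^{-1/8})$. Hence
$$e_n=O(n^{-\beta/(4d)}+n^{-1/16})=o(1/\log n)\qquad a.s.$$
Thus, for large $n$, a vertex satisfies (7) exactly when it minimizes $M$. If some vertex minimizes $M$, then $R(\hat z_n)=0$ eventually.

Otherwise the model belongs to $\mathcal C_k$ for all large $k$. The bounds in (6) are summable along $n=\lfloor e^{\sqrt j}\rfloor$. Since $C_{k(n)}\to C^*$ and $\bar n/n\to1$, the Borel–Cantelli lemma gives
$$\limsup_{n\to\infty}R(z_n')/\psi_n\le C^*\qquad a.s.$$
In particular $R(z_n')+2e_n\le1/\log n$ eventually. So $z_n'$ satisfies (7), and $\hat z_n=z_n'$ for large $n$.

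**Part (c).** Choose $F$ of positive dimension with $\lambda_F=\lambda^*$, and $\lambda\in(0,\lambda^*)$ with $C(\lambda)>C$. Write $\Delta_n=C(\lambda)\psi_n$. Choose $s\in(0,\sigma)$ so small that $\lambda\sigma/\sqrt{v(2\sigma-v)}<\lambda_F$ for all $v\in[\sigma-s,\sigma]$.

We construct functions recursively, starting with $\bar m_1\equiv\sigma$ and $s_0=s$. Given $\bar m_k$, Lemma 3 provides $n_k>n_{k-1}$, with $n_0=1$, and a function $m_k$ such that
$$\Delta_{n_k}\le s_{k-1}/2,\qquad \mathbf P_{m_k}\{R_{m_k}(\check z_{n_k})\ge\Delta_{n_k}\}\ge1-2^{-k}.$$
Set
$$s_k=\Delta_{n_k}/n_k^2,\qquad \bar m_{k+1}=\max\{m_k,\ \min m_k+s_k\}.$$
This function satisfies (A4). By property 2 of Lemma 3 and (A4), it equals its minimum for all parameters and all designs near some relative interior point of $F$. All the functions take values in $[\sigma-s,\sigma]$, because $\sum_k\Delta_{n_k}\le s$. So the recursion can be continued.

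We have $s_{k+1}\le s_k/2$ and $\|m_{k+1}-m_k\|_\infty\le3s_k/2$. Hence $m_k$ converges uniformly to a function $m$ satisfying (A4), and $\|m-m_k\|_\infty\le3s_k$. It follows that $|R_m-R_{m_k}|\le6s_k$.

The total variation distance between the distributions of the first $n_k$ observations under $\mathbf P_m$ and under $\mathbf P_{m_k}$ is at most $3n_ks_k/(2\sigma)$. Therefore
$$\sum_k\mathbf P_m\big\{R_m(\check z_{n_k})<(1-6n_k^{-2})\Delta_{n_k}\big\}\le\sum_k\Big(2^{-k}+\frac{3\Delta_{n_k}}{2\sigma n_k}\Big)<\infty .$$
By the Borel–Cantelli lemma, $\limsup_nR_m(\check z_n)/\psi_n\ge C(\lambda)>C$ almost surely under $\mathbf P_m$. □
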